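# Tight learning guarantees for multisource ensembles with a learned gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multisource ensembles whose experts are combined by a learned gate. The guarantee of AdaME (Yak et al., 2022) charges the gate and each base predictor a Rademacher complexity divided by the margin. We prove a bound that contains this guarantee and can be polynomially smaller. It rests on a new complexity, computed from the ensemble weights and the metric entropies of the families. We also prove a lower bound for every weight vector and every list of entropy profiles. For regular profiles, which include neural networks, the two bounds match up to constant factors in the gap and in the margin. For arbitrary profiles, they match at each source up to a further square root of a logarithm.

## 1 Introduction

A predictor trained on several source domains is often deployed on an unknown mixture of them. A natural design builds one expert per domain, itself a weighted ensemble, and lets a learned gate mix the experts at each input. We ask how much data such a model needs, given its weights, its margin and the families from which its parts are drawn.

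The theory of multiple-source adaptation goes back to Mansour et al. (2008). Mohri et al. (2019) gave bounds for weighted mixtures of samples, and Cortes et al. (2021) analyzed boosting with a fixed gate. Yak et al. (2022) made the gate learnable and derived a margin bound from deep boosting (Cortes et al., 2014). Their bound adds the complexity of the gate to the weighted complexities of the base families, then divides by the margin $\rho$.

For ungated ensembles over one family, the sharpest margin bounds are those of Larsen and Schalburg (2025) for finite families, and of Høgsgaard and Larsen (2025) and Høgsgaard (2026) for VC classes. Their complexity is proportional to $1/\rho^2$, which is necessary for the worst weights (Grønlund et al., 2020). The closest weight-dependent results are due to Koltchinskii et al. (2003) and Koltchinskii and Panchenko (2005). For one VC-type family, they cover the heaviest predictors and treat the rest as a small convex hull, with logarithmic factors in the sample size. Bounds for aggregations (Attias and Kontorovich, 2024) and mixtures of experts (Azran and Meir, 2004; Ghosh et al., 2026) add complexities or multiply covers. Lauer (2017) obtained a square-root dependence on the number of experts for hard partitions.

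This paper makes three contributions. (1) We strengthen the AdaME bound while keeping it as a special case. For regular families, the gate pays only its entropy at the scale of the margin, and the approximation errors of the base predictors add in squares. (2) We prove a fast-rate bound for arbitrary entropy profiles. (3) We show that the new complexity is necessary for each choice of weights and profiles.

## 2 Our approach

### 2.1 Learning scenario

The learner has independent i.i.d. samples $S_k$ of sizes $m_k$ from distributions $\mathcal D_k$ on $\mathcal X\times\{-1,+1\}$, for $k\in[p]$. Their empirical distributions are $\widehat{\mathcal D}_k$. For $\lambda$ in the simplex $\Delta$, set
$$\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k,\qquad \overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k,\qquad m_\lambda=\Big(\sum_k\lambda_k^2/m_k\Big)^{-1}.$$
Write $\mathcal L_\rho(\mathcal D,f)=\mathbb P_{\mathcal D}(yf(x)\le\rho)$ and $\mathcal L=\mathcal L_0$. Let $\mathfrak R_{m_k}$ be the expected Rademacher complexity under $\mathcal D_k$. The letters $C,c$ denote positive universal constants that may change between occurrences. Suprema are assumed measurable.

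A *gate* is a map $g=(g_1,\dots,g_p)\colon\mathcal X\to\Delta$. We fix a family $\mathcal G$ of gates and families $\mathcal H_1,\dots,\mathcal H_N$ of functions into $[-1,1]$. Family $j$ belongs to expert $k(j)\in[p]$. An *ensemble* is
$$f=\sum_{t=1}^T\alpha_t\,g_{k_t}h_t,\qquad g\in\mathcal G,\quad h_t\in\mathcal H_{j_t},\quad k_t=k(j_t),\quad \alpha_t>0,\quad\sum_{t=1}^T\alpha_t\le1. \tag{1}$$
Expert $l$ has index set $I_l=\{t:k_t=l\}$ and weight $a_l=\sum_{t\in I_l}\alpha_t$. We put $\mathfrak R_{m_k}(\mathcal G)=\max_l\mathfrak R_{m_k}(\{g_l:g\in\mathcal G\})$. In this notation, Theorem 1 of Yak et al. (2022) bounds $\mathcal L(\mathcal D_\lambda,f)-\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)$ by
$$\sum_k\lambda_k\left[\frac8\rho\Big(\mathfrak R_{m_k}(\mathcal G)+\sum_{t=1}^T\alpha_t\mathfrak R_{m_k}(\mathcal H_{j_t})\Big)+\widetilde O\Big(\frac1\rho\sqrt{\frac{\log N}{m_k}}\Big)\right]. \tag{2}$$

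A *profile* of a family is a nonincreasing function $E\colon(0,1)\to\mathbb R$ such that, for every finitely supported distribution $Q$, the family has a $u$-cover in $L_2(Q)$ of size at most $e^{E(u)}$. For gates the distance is $\max_l\|g_l-g'_l\|_{L_2(Q)}$. Centers may be any $[-1,1]$-valued functions or any gates, respectively.

We require $E(u)\ge32+\log(N/u)$. This pays for choosing a family and a weight, and can always be arranged by enlarging $E$. We set $E(1)=0$. A profile is *regular* if $u^sE(u)$ is nondecreasing on $(0,1)$ for a fixed $s<2$.

### 2.2 Learning guarantees

Fix a scale $\gamma>0$. We treat the gate as one more component, with index $0$:
$$\mathcal H_0=\mathcal G,\qquad j_0=0,\qquad I_0=\{0\},\qquad \alpha_0=\sum_{l:\,a_l>\gamma}a_l\le1 .$$
Let $E_t$ be the profile of $\mathcal H_{j_t}$. For an index set $I$, call numbers $0\le\eta_t\le\varepsilon_t\le1$, with $\varepsilon_t>0$, *feasible* if $\sum_{t\in I}\alpha_t\eta_t\le\gamma$. Their *cost* is
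$$\sum_{t\in I}E_t(\varepsilon_t)+\Big(\frac1\gamma\sum_{t\in I}\alpha_tU_t\Big)^2,\qquad U_t=\int_{\eta_t}^{\varepsilon_t}\sqrt{E_t(u)}\,du. \tag{3}$$
Each component is thus cut into three ranges of scales. Scales above $\varepsilon_t$ are encoded, and their code lengths add. Scales between $\eta_t$ and $\varepsilon_t$ are charged linearly, as in deep boosting. Scales below $\eta_t$ are absorbed by the margin.

Let $d_\gamma(I)$ be the infimum of the cost over feasible choices. Let $d^\circ_\gamma(I)$ be the infimum when every $\eta_t\in\{0,1\}$. Define
$$K_\gamma(f)=\sum_{l=0}^pd_\gamma(I_l),\qquad K^\circ_\gamma(f,J)=\sum_{l=0}^pd^\circ_\gamma(I_l\cap J),$$
and write $K_\gamma^\circ(f)$ when $J=\{0,\dots,T\}$. These quantities depend only on the weights, experts and profiles in (1). A set $J\subseteq\{0,\dots,T\}$ is *admissible* if it is empty, or if it contains $0$ and all its components have profiles.

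**Theorem 1.** *Let $\rho>0$, $\gamma=\rho/16$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all ensembles $f$, all admissible $J$ and all $\lambda\in\Delta$ satisfy*
$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_k\lambda_k\left[\frac8\rho\sum_{t\notin J}\alpha_t\Big(\mathfrak R_{m_k}(\mathcal H_{j_t})+C\sqrt{\tfrac{\log 2N}{m_k}}\Big)+C\sqrt{\frac{K^\circ_\gamma(f,J)+\log\frac{2p}\delta}{m_k}}\right], \tag{4}$$
*where $t$ ranges over $\{0,\dots,T\}$. If all families have profiles then, for each fixed $\lambda$, with probability at least $1-\delta$, all $f$ satisfy*
$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+C\sqrt{\frac{K^\circ_\gamma(f)+\log(2/\delta)}{m_\lambda}}. \tag{5}$$

The choice $J=\emptyset$ needs no entropy assumption. It gives (2), with the same leading constant and no hidden logarithm. Since $J$ may be chosen after seeing the data, the other choices can only improve the bound.

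The proof is in Appendix A. It splits the ensembles into a finite set and a residual of small Rademacher complexity. This device comes from chaining and from the entropy of convex hulls (Ball and Pajor, 1990). For fixed weights and no gate, a close geometric relative is the subadditivity of the log-Wills functional under Minkowski sums (Mourtada, 2023).

The next result allows any $\eta_t$, so it also covers families whose entropy integral diverges. A class *$\rho$-shatters* a set of labeled points if, for each subset, some member has $yf(x)>\rho$ on the subset and $yf(x)\le0$ on the other points.

**Theorem 2.** *Suppose that all families have profiles, and let $\gamma=\rho/16$. For each integer $K\ge1$, the ensembles with $K_\gamma(f)<K$ cannot $\rho$-shatter more than $CK$ points. Moreover, with probability at least $1-\delta$, all $f$ and all $\lambda$ satisfy*
$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+C\sqrt{\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)\,\zeta}+C\zeta,$$
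*where $K_f=1+K_\gamma(f)$ and*
$$\zeta=\sum_k\frac{\lambda_k}{m_k}\Big(K_f\log\Big(e+\frac{m_k}{K_f}\Big)+\log\frac p\delta\Big).$$

The proof is in Appendix B. Its second half adapts the ghost-sample argument of Høgsgaard (2026). For one ungated family of VC dimension $d$, we have $K_\gamma(f)\le Cd/\rho^2$ for all weights, so his bound is recovered. For finite families, Larsen and Schalburg (2025) have a smaller logarithm in the middle term, but their bound does not adapt to the weights.

### 2.3 Optimality

**Theorem 3.** *Let $p\ge2$ and $\gamma>0$. Fix any weights $\alpha_1,\dots,\alpha_T$, experts $k_1,\dots,k_T$ and profiles $E_0,\dots,E_T$, with one family per predictor. Let $K$ be the resulting value of $K_\gamma$. There are families $\mathcal G,\mathcal H_1,\dots,\mathcal H_T$ with these profiles such that the ensembles with exactly these weights $(\gamma/180)$-shatter at least $cK$ points.*

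*If $C\le K\le\min_km_k$, there are also sources such that, for each $\lambda$, with probability at least $1/20$, one of these ensembles satisfies*
$$\mathcal L(\mathcal D_\lambda,f)\ge\mathcal L_{\gamma/180}(\overline{\mathcal D}_\lambda,f)+c\sqrt{K/m_\lambda}.$$

**Proposition 1.** *For regular profiles, $K^\circ_\gamma(f)\le C_sK_{\gamma/2}(f)$, where $C_s$ depends only on $s$. Also, for any $\varepsilon_t\in(0,1)$,*
$$\sum_{t\in I}\alpha_t^2\varepsilon_t^2\le\gamma^2\quad\Longrightarrow\quad d^\circ_\gamma(I)\le C_s\sum_{t\in I}E_t(\varepsilon_t). \tag{6}$$

The proofs are in Appendices C and D. For regular profiles, at fixed confidence and in the range of Theorem 3, the worst-case gap at margin $\rho$ therefore lies between
$$c\sqrt{K_{180\rho}/m_\lambda}\qquad\text{and}\qquad C_s\sqrt{K_{\rho/32}/m_\lambda}$$
for every weight vector. For arbitrary profiles, Theorems 2 and 3 determine the worst-case shattering dimension in the same sense. They determine the gap at each source up to a further factor $\sqrt{\log(e+m_k/K_f)}$.

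## 3 Examples

We compare the bounds through the quantity $K$ in a gap of order $\sqrt{K/m}$.

**Neural network ensembles.** Let each expert have $T_0$ predictors of weight $1/(pT_0)$. Margins are then at most $1/p$, so write $\rho=\theta/p$ with $\theta\le1$. A family of pseudo-dimension at most $d$, where $d\ge\log2N$, has the regular profile $Cd\log(e/u)$ (Haussler, 1995). Let the gate have profile $Cd_0\log(e/u)$.

With the worst-case Rademacher complexities, (2) gives
$$K\asymp p^2(d_0+d)/\theta^2.$$
For Theorem 1, apply (6) to the gate with $\varepsilon_0=\gamma$. For the experts, apply (6) with $\varepsilon_t=\theta\sqrt{T_0}/16$ if $\theta^2T_0<1$, and take $(\eta_t,\varepsilon_t)=(0,1)$ otherwise. This gives
$$K^\circ_\gamma(f)\le C\Big(d_0\log\frac{ep}\theta+p\,d\,T_0\log\Big(1+\frac1{\theta^2T_0}\Big)\Big).$$
The factor multiplying $d_0$ falls from $p^2/\theta^2$ to $\log(ep/\theta)$. The term for the experts falls by a factor of order at least $p$.

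**Softmax gates.** The AdaME gate is a softmax of logits $z_l(x)$. Suppose that the class of maps $(x,l,l')\mapsto z_{l'}(x)-z_l(x)$ has pseudo-dimension $d'$. Applying a sigmoid gives maps $s_{ll'}(x)$ with the same pseudo-dimension. The function
$$g_l=\Big(1+\sum_{l'\ne l}\frac{s_{ll'}}{1-s_{ll'}}\Big)^{-1}$$
is $1$-Lipschitz in each $s_{ll'}$. So a $(u/p^{3/2})$-cover of these maps, with $(l,l')$ uniform, yields a $u$-cover of the gates. Hence $d_0=d'\log(ep)+\log 2N$ suffices, with no bound on the logits or the temperature.

**Nonparametric families.** Take one expert, a constant gate, $T\le\rho^{-2}$ equal weights and profiles $du^{-s}$, with $1\le s<2$ and $d\ge C\log 2N$. Then (2) gives $d\rho^{-2}$, and multiplying $\rho$-covers gives $dT\rho^{-s}$. In contrast, (6) with $\varepsilon_t=\gamma\sqrt T$ gives
$$K^\circ_\gamma(f)\le C_s\,d\,T^{1-s/2}\rho^{-s}.$$
For $s=1$ and $T=1/\rho$, this is $d\rho^{-3/2}$. Both earlier methods give $d\rho^{-2}$, as does covering some of the predictors and treating the rest as a convex hull.

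## 4 Conclusions

We strengthened the AdaME guarantee and identified the complexity that governs gated ensembles with given weights. The linear penalty of deep boosting is one of its three regimes, and can be polynomially loose when used alone. Our optimality statements concern the worst families with given profiles, and allow a constant factor in the margin. For irregular profiles, our bounds on the gap still differ by a logarithmic factor.

## A Proof of Theorem 1

Given points $x_i$ and weights $w_i>0$ with $\sum_iw_i^2=1$, let $Q=\sum_iw_i^2\delta_{x_i}$, with $L_2$ norm $\|\cdot\|_Q$. For independent uniform signs $\sigma_i$, put
$$\langle\sigma,v\rangle=\sum_i\sigma_iw_iv(x_i),\qquad W(A)=\mathbb E_\sigma\sup_{v\in A}\langle\sigma,v\rangle.$$
We identify functions with their vectors of values on the sample. For $m$ equal weights, $W/\sqrt m$ is the empirical Rademacher complexity.

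We use four standard facts. For the first three see Boucheron et al. (2013). The fourth is Lemma 1 of Yak et al. (2022).

- *Contraction.* Applying an $L$-Lipschitz map to each coordinate multiplies $W$ by at most $L$.
- *Dudley's bound.* If $A$ lies in a ball of radius $b$ and has covering numbers $\mathcal N(u)$, then $W(A)\le C\int_0^b\sqrt{\log\mathcal N(u)}\,du$.
- *Unions.* If all elements of $A_1,\dots,A_n$ have norm at most $b$, then $W(\bigcup_iA_i)\le\max_iW(A_i)+Cb\sqrt{\log n}$. This follows from concentration for convex Lipschitz functions.
- *Products.* For $[-1,1]$-valued classes and equal weights, $W(A_1A_2)\le2W(A_1)+2W(A_2)$.

*Proof of Theorem 1.* We prove (4) for one source $k$, with failure probability $\delta/p$. Averaging over $k$ then gives it for all $\lambda$. Put $m=m_k$ and $w_i=m^{-1/2}$, and let
$$\xi=\sqrt{2\log(2N+1)},\qquad r_j=\sqrt m\,\mathfrak R_m(\mathcal H_j)+15\xi .$$
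If $\alpha_0=0$, then $|f|\le\gamma$ and the empirical margin loss is $1$. So we may assume $\alpha_0>\gamma$, and also $K^\circ_\gamma(f,J)<\infty$.

**Step 1: pruning.** If $J=\emptyset$, set $K=0$. Otherwise set $K=\lfloor K^\circ_\gamma(f,J)\rfloor+1$, and choose feasible parameters with $\eta_t\in\{0,1\}$ and total cost at most $K$. Since $\alpha_0>\gamma$, we have $\eta_0=0$.

Remove all experts with $a_l\le\gamma$. From the others, remove every $t\in J$ with $\eta_t=1$ or $U_t>\sqrt K$. By feasibility and (3), each of these two groups has weight at most $\gamma$ within an expert. The pruned ensemble $f'$ thus satisfies $|f-f'|\le2\gamma$ and has total weight at most $\alpha_0$. Each remaining predictor $t\in J$ satisfies
$$\int_0^1\sqrt{E_t}\le U_t+\sqrt{E_t(\varepsilon_t)}\le2\sqrt K. \tag{7}$$

Let $\phi$ equal $1$ below $2\gamma$ and $0$ above $14\gamma$, and be linear in between. Its Lipschitz constant is at most $3/(2\rho)$, and
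$$\mathbb 1(yf\le0)\le\phi(yf')\le\mathbb 1(yf\le\rho).$$
Put $M=\max\{1,\lceil\rho^{-1}\sum_{t\notin J}\alpha_tr_{j_t}\rceil\}$. Let $\Phi_{K,M}$ be the class of all functions $\phi(yf')$ that arise with given $K$ and $M$. It does not depend on the sample. We will show that
$$\mathbb E\,W(\Phi_{K,M})\le3.3M+C\sqrt K. \tag{8}$$

**Step 2: the gate.** Fix the sample and suppose $K\ge1$. Choose at most $e^K$ gates that cover $\mathcal G$ with the least possible radius $\varepsilon_*$. The minimum exists by compactness on the sample. Then $\varepsilon_*\le\varepsilon_0$, and $E_0(u)>K$ for $u<\varepsilon_*$. With $\omega=\int_0^{\varepsilon_*}\sqrt{E_0}$, it follows that
$$\varepsilon_*\sqrt K\le\omega,\qquad\varepsilon_*\sqrt{\log(N+1)}\le\omega,\qquad\alpha_0\omega\le\alpha_0U_0\le\gamma\sqrt K. \tag{9}$$
Partition $\mathcal G$ into cells by nearest center. For $g$ in the cell of $\bar g$, write $f'=f_1+f_2+f_3$, where
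$$f_1=\sum_{t\in J}\alpha_t\bar g_{k_t}h_t,\qquad f_2=\sum_{t\in J}\alpha_t(g-\bar g)_{k_t}h_t,\qquad f_3=\sum_{t\notin J}\alpha_tg_{k_t}h_t .$$
The sums run over the remaining predictors $t\ge1$. By Lemma 1 below, $f_1=\bar f+b$, where $\bar f$ takes at most $e^{CK}$ values and $b$ lies in a set with $W\le C\gamma\sqrt K$.

**Step 3: the cross term.** If $\varepsilon_*=0$, then $f_2=0$ on the sample. Otherwise, for each family $j$ whose profile $E$ satisfies (7), let
$$V_j=\{(g-\bar g)_{k(j)}h:\ g\text{ in the cell},\ h\in\mathcal H_j\}.$$
Its elements have norm at most $\varepsilon_*$. For $u<\varepsilon_*$, approximate $g$ within $u$ by a center $g'$, so that $\|(g'-\bar g)_{k(j)}\|_Q\le2\varepsilon_*$. Next approximate $h$ within $u/\varepsilon_*$ under the distribution proportional to $(g'-\bar g)_{k(j)}^2Q$. If that measure is zero, any approximation will do.

This gives a $3u$-cover of $V_j$ of log-size at most $E_0(u)+E(u/\varepsilon_*)$. By Dudley's bound, (7) and (9), $W(V_j)\le C\omega$. By the bound for unions and (9), $V=\{0\}\cup\bigcup_jV_j$ also has $W(V)\le C\omega$. Finally,
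$$f_2\in\alpha_0\operatorname{conv}V\subseteq(\gamma\sqrt K/\omega)\operatorname{conv}V,$$
and the last set has $W\le C\gamma\sqrt K$.

**Step 4: the predictors outside $J$.** Let $X_j=\sup\langle\sigma,g_{k(j)}h\rangle$, over $g$ in the cell and $h\in\mathcal H_j$. By Dudley's bound, each coordinate of the cell has $W\le C\omega$. The bound for products then gives $\mathbb E_\sigma X_j\le C\omega+2W(\mathcal H_j)$.

Let $\Xi_1=\max_j(X_j-\mathbb E_\sigma X_j)_+$. Let $\Xi_2$ be the maximum of $(W(A)-\mathbb EW(A))_+$ over the at most $2N$ classes $A=\mathcal H_j$ and $A=\{g_{k(j)}:g\in\mathcal G\}$. Note that $\Xi_2$ does not depend on the cell. By bounded differences, all these centered variables are subgaussian with variance proxy $1$. Hence $\mathbb E_\sigma\Xi_1\le\xi$ and $\mathbb E\,\Xi_2\le\xi$.

Using (9) and $\sum_{t\notin J}\alpha_t\le M\rho/(15\xi)$, we obtain
$$\langle\sigma,f_3\rangle\le C\gamma\sqrt K+M\rho\Big(2+\frac{\Xi_1+2\Xi_2}{15\xi}\Big). \tag{10}$$
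If $K=0$, take $\mathcal G$ as the only cell, with $\bar f=0$ and $f'=f_3$. The gate then contributes at most $2\alpha_0(\sqrt m\,\mathfrak R_m(\mathcal G)+\Xi_2)$. The term $t=0$ in the definition of $M$ accounts for this, so (10) still holds.

**Step 5: conclusion.** Split $\Phi_{K,M}$ into at most $e^{CK}$ parts according to $(\bar g,\bar f)$. On each part, apply contraction to the maps $z\mapsto\phi(y_i(\bar f(x_i)+z))$. Steps 2–4 show that each part has
$$W\le C\sqrt K+\frac32M\Big(2+\frac{\xi+2\Xi_2}{15\xi}\Big).$$
The union of the parts adds $C\sqrt K$. Taking the expectation over the sample proves (8).

By symmetrization and McDiarmid's inequality, with probability at least $1-\delta'$, true means on $\Phi_{K,M}$ exceed empirical means by at most
$$m^{-1/2}\Big(6.6M+C\sqrt K+\sqrt{\tfrac12\log(1/\delta')}\Big).$$
Take $\delta'=\delta/(p\,2^{K+1}M(M+1))$, which sums to $\delta/p$ over $K\ge0$ and $M\ge1$. Since $\frac12\log(M(M+1))\le M^2$, the excess is at most $m^{-1/2}\big(7.6M+C\sqrt{K+\log(2p/\delta)}\big)$. Substituting $M$ and $K$ proves (4).

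For (5), pool the samples with $\lambda_k>0$, and give each point of $S_k$ the weight $\sqrt{m_\lambda}\,\lambda_k/m_k$. Take $J=\{0,\dots,T\}$, so that $f_3=0$ and Step 4 is not needed. Steps 1–3 and Lemma 1 hold for arbitrary weights $w_i$. As in Step 5, the loss class of level $K$ therefore has $W\le C\sqrt K$. Symmetrization and McDiarmid's inequality bound its deviations by $m_\lambda^{-1/2}\big(C\sqrt K+\sqrt{\frac12\log(1/\delta')}\big)$. Taking $\delta'=2^{-K}\delta$ proves (5). ∎

**Lemma 1.** *Fix weighted points, a gate $\bar g$ and an integer $K\ge1$. There are sets $\mathcal C$ and $\mathcal B$, with $|\mathcal C|\le2e^{12K}$ and $W(\mathcal B)\le C\gamma\sqrt K$, for which the following holds. Suppose that $f=\sum_t\alpha_t\bar g_{k_t}h_t$ has feasible parameters whose costs $\kappa_1,\dots,\kappa_p$ on the experts sum to at most $K$. Then, on the given points,*
$$f=\bar f+b+b',\qquad\bar f\in\mathcal C,\quad b\in\mathcal B,\quad\|b'\|_Q\le4\gamma .$$
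*If all $\eta_t=0$, then $b'=0$.*

*Proof.* Let $q_l=(\mathbb E_Q\bar g_l)^{1/2}$, so that $\sum_lq_l^2=1$. Experts with $q_l=0$ vanish on the points and are ignored. Put $Q_l=\bar g_lQ/q_l^2$ and $P_lv=\bar g_lv/q_l$. Since $\bar g_l^2\le\bar g_l$, we have $\|P_lv\|_Q\le\|v\|_{Q_l}$. With $\beta_t=\alpha_tq_{k_t}/\gamma$, the Cauchy–Schwarz inequality gives
$$f=\gamma\sum_t\beta_tP_{k_t}h_t,\qquad\sum_t\beta_tU_t\le\sum_lq_l\sqrt{\kappa_l}\le\sqrt K. \tag{11}$$

*Atoms.* For each integer $n\ge32+\log N$, let $\mathcal N_{j,n}$ be a set of at most $e^n$ centers that covers $\mathcal H_j$ in $L_2(Q_{k(j)})$ with least radius. Consider the nonzero vectors $P_{k(j)}(v-v')$, where $v\in\mathcal N_{j,n}$ and $v'$ is $0$ or belongs to some $\mathcal N_{j,n'}$ with $n'\le n$. Rescale each to norm $n^{-1/2}$ and call it an atom of level $n$.

There are at most $e^{4n}$ atoms of level $n$. By Hoeffding's inequality, each such atom $a$ has $\mathbb P(\langle\sigma,a\rangle>z)\le e^{-nz^2/2}$. For $z\ge4$, these probabilities sum to at most $2e^{-z^2/4}$ over all atoms. So the closed convex hull $\mathcal A$ of $0$ and the atoms has $W(\mathcal A)\le C$. Also,
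$$P_{k(j)}(v-v')\in\sqrt n\,\|v-v'\|_{Q_{k(j)}}\,\mathcal A. \tag{12}$$

*Middle scales.* Fix $t$, and let $u_i=2^{-i}\varepsilon_t$ and $n_{t,i}=\lceil E_t(u_i)\rceil$ for $i\ge0$. Choose $v_{t,i}\in\mathcal N_{j_t,n_{t,i}}$ within $u_i$ of $h_t$, except that $v_{t,0}=0$ if $\varepsilon_t=1$. Stop at the last $i\ge1$ with $u_i\ge2\eta_t$, or at $i=0$ if there is none, and call that approximation $\tilde h_t$. If $\eta_t=0$, the chain converges and we put $\tilde h_t=h_t$. In all cases $\|h_t-\tilde h_t\|_{Q_{k_t}}\le4\eta_t$.

The $i$-th link has norm at most $3u_i$, and $3u_i\sqrt{n_{t,i}}\le9\int_{u_i/2}^{u_i}\sqrt{E_t}$. By (12), $P_{k_t}(\tilde h_t-v_{t,0})\in9U_t\mathcal A$. By (11), these terms contribute an element of $9\gamma\sqrt K\mathcal A$ to $f$.

*Fine scales.* Let $b'_l=\sum_{t\in I_l}\alpha_t(h_t-\tilde h_t)$ and $b'=\sum_l\bar g_lb'_l$. Feasibility gives $\|b'_l\|_{Q_l}\le4\gamma$. By Jensen's inequality,
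$$\|b'\|_Q^2\le\sum_lq_l^2\|b'_l\|_{Q_l}^2\le16\gamma^2.$$

*Coarse scales.* Let $I'=\{t:\varepsilon_t<1\}$, so that $\sum_{t\in I'}n_{t,0}\le2K$. Set
$$z_t=\lfloor\beta_t\sqrt K\rfloor,\qquad\bar f=\frac\gamma{\sqrt K}\sum_{t\in I'}z_tP_{k_t}v_{t,0}.$$
By (12), the error from rounding the weights lies in $\gamma K^{-1/2}\sum_{t\in I'}\sqrt{n_{t,0}}\,\mathcal A\subseteq2\gamma\sqrt K\mathcal A$. We can therefore take $\mathcal B=11\gamma\sqrt K\mathcal A$.

It remains to count the possible $\bar f$. Since $\varepsilon_t\le\eta_t+U_t$,
$$\log(1+z_t)\le\log(1/\varepsilon_t)+\beta_t\varepsilon_t\sqrt K\le E_t(\varepsilon_t)+\sqrt K\beta_t(\eta_t+U_t).$$
At most $K$ experts meet $I'$. By feasibility, $\sum_{t\in I'}\beta_t\eta_t$ is at most the sum of their $q_l$, hence at most $\sqrt K$. Together with (11), this gives $\sum_{t\in I'}\log(1+z_t)\le3K$.

Now $\bar f$ is determined by a finite sequence of symbols $(j,n,v,z)$, with $v\in\mathcal N_{j,n}$ and $z\ge0$ an integer. Give a symbol the mass $e^{-3n}(1+z)^{-2}$, and a sequence the product of the masses of its symbols. The symbols have total mass at most $1/2$, so all finite sequences have total mass at most $2$. Each sequence that we use has mass at least $e^{-12K}$. Hence $|\mathcal C|\le2e^{12K}$. ∎

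## B Proof of Theorem 2

**Shattering.** Let $\mathcal F_K=\{f:K_\gamma(f)<K\}$, and suppose that it $\rho$-shatters $n$ points. Give them equal weights, and cover $\mathcal G$ by at most $e^K$ gates with least radius $\varepsilon_*$. For $f\in\mathcal F_K$, choose feasible parameters of total cost at most $K$. As in Step 2, $\varepsilon_*\le\varepsilon_0$ and $E_0>K$ on $(0,\varepsilon_*)$. Thus $(\varepsilon_*-\eta_0)\sqrt K\le U_0$, and so $\alpha_0\varepsilon_*\le2\gamma$.

Removing the experts with $a_l\le\gamma$ changes $f$ by at most $\gamma$. Replacing $g$ by its center then changes it by at most $\alpha_0\varepsilon_*$ in norm. By Lemma 1, $f$ is within $7\gamma$ of some $\bar f+b$.

Let $\phi$ be the ramp that falls from $1$ at $0$ to $0$ at $\rho$. By shattering, the class of functions $\phi(yf)$ has $W\ge\sqrt n/2$. Replacing $f$ by $\bar f+b$ changes $\langle\sigma,\phi(yf)\rangle$ by at most $7\gamma\sqrt n/\rho$. Contraction and the bound for unions now give
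$$\tfrac12\sqrt n\le\tfrac7{16}\sqrt n+C\sqrt K.$$
Hence $n\le V$ for an integer $V$ with $K\le V\le CK$.

**Generalization.** Fix a source $k$ and put $m=m_k$. We may assume $V\le m$, since otherwise the bound for this source is trivial. On at most $2m$ labeled points, consider the subsets on which some $f\in\mathcal F_K$ errs while having margin above $\rho$ on all the other points. This set system has VC dimension at most $V$. By Sauer's lemma, it has at most $\Pi=(2em/V)^V$ members.

Fix an integer $s\ge0$, put $\tau=s/m$, and let $\tau<\epsilon\le1$. Let $B$ be the event that some $f\in\mathcal F_K$ has risk at least $\epsilon$ and at most $s$ sample margins $\le\rho$. Put
$$q=\frac{\epsilon-\tau}{2\epsilon},\qquad\mu=qm\epsilon,\qquad r=\lfloor\mu\rfloor.$$
Keep each sample point independently with probability $q$, and draw $r$ fresh points. Let $B'$ be the event that some $f\in\mathcal F_K$ has margin above $\rho$ on all kept points and errs on all fresh ones. Fixing a witness of $B$ shows that $\mathbb P(B')\ge\mathbb P(B)(1-q)^s\epsilon^r$.

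Given that $n$ points are kept, all $n+r$ points are exchangeable. Therefore
$$\mathbb P(B')\le\Pi\sum_{n=0}^m\binom mn\frac{q^n(1-q)^{m-n}}{\binom{n+r}r}=\frac{\Pi\,r!\,m!}{q^r(m+r)!}\sum_{n=0}^m\binom{m+r}{n+r}q^{n+r}(1-q)^{m-n}\le\frac{\Pi\,r!}{(qm)^r}.$$
A Poisson variable of mean $\mu\le m$ has mode $r$, and is below $2m$ with probability at least $1/2$. So $\mu^r/r!\ge e^\mu/(4m)$. Since $q\le1/2$, we also have $-\log(1-q)\le q+q^2$. These estimates give
$$\mathbb P(B)\le4m\,\Pi\,e^{-\mu+s(q+q^2)}\le4m\,\Pi\exp\Big(-\frac{m(\epsilon-\tau)^2}{4\epsilon}\Big).$$

Allow failure probability $2^{-K}\delta/(p(m+1))$ for each triple $(k,K,s)$, and use $K=\lfloor K_\gamma(f)\rfloor+1$ for each $f$. The risk $L$ and empirical margin loss $\widehat L$ on source $k$ then satisfy $(L-\widehat L)_+^2\le CL\zeta_k$, where $\zeta_k$ is the value of $\zeta$ at the $k$-th vertex of $\Delta$. Thus $L\le\widehat L+C(\widehat L\zeta_k)^{1/2}+C\zeta_k$. Averaging with weights $\lambda_k$ and applying the Cauchy–Schwarz inequality completes the proof. ∎

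## C Proof of Theorem 3

**One expert.** Fix an expert with $d=d_\gamma(I_l)>0$. For $t\in I_l$ and $i\ge2$, let $\ell_{t,i}$ be the length of the interval
$$\{u\in(0,1):\ 2\cdot4^i\le E_t(u)<8\cdot4^i\}.$$
These intervals partition $(0,1)$, with higher levels $i$ further left. Call $(t,i)$ a *piece*, of weight $\alpha_t\ell_{t,i}$.

We will give each piece a set $A_{t,i}$ of at most $\exp(4^i)$ functions into $[-1,1]$, and define the Minkowski sum $\mathcal H_t=\sum_i\ell_{t,i}A_{t,i}$. Any such family has profile $E_t$. Indeed, if $u$ has level $i$, the higher levels contribute at most $u$ in supremum norm. The other levels offer at most $\exp(\frac43\cdot4^i)\le e^{E_t(u)}$ choices.

Call a level $i\ge2$ *large* if $4^i>d/16$. Suppose first that the pieces at large levels have total weight above $\gamma$. Let $i_*$ be the least large level. Give all these pieces the full sign cube on $4^{i_*}$ points, and give the other pieces $\{0\}$. Using the same sign vector in every large piece $\gamma$-shatters more than $d/16$ points.

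Suppose now that this total weight is at most $\gamma$. A piece at a level that is not large is *heavy* if its weight is at least $\tau_i=\gamma2^i/\sqrt d$, and *light* otherwise. Make each heavy piece a *bundle* on its own. At each level, group the light pieces greedily into bundles of weight in $[\tau_i,2\tau_i)$, leaving over a weight below $\tau_i$. Give a bundle $r$ at level $i$ the size $n_r=4^i$, and let $M=\sum_rn_r$.

We claim that $M\ge d/32$. Take $\eta_t$ to be the total length of the large levels of $t$, which is feasible. If $t$ has no heavy piece, take $\varepsilon_t=1$. Otherwise let $\varepsilon_t$ approach, from inside, the left end of the interval of its highest heavy level. In the limit, only light pieces contribute to $U_t$. Hence
$$d\le8M+8\Big(\frac1\gamma\sum_{\text{light}}\alpha_t\ell_{t,i}2^i\Big)^2\le8M+\frac8d\Big(2M+\frac d{12}\Big)^2.$$
The term $d/12$ accounts for the leftovers, since it bounds the sum of $4^i$ over the levels that are not large. If $M<d/32$, the right side is below $d$. This proves the claim.

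Put $\theta_r=\sqrt{n_r/M}$. Bundle $r$ has weight $b_r\ge\gamma\sqrt{n_r/d}\ge\gamma\theta_r/6$. Take the sets $\mathcal V_r$ from Lemma 2 below. Give each piece in bundle $r$ the set $\frac{\gamma\theta_r}{6b_r}\mathcal V_r$, and give all other pieces $\{0\}$. Choosing one vector $v_r$ throughout each bundle yields
$$\sum_{t\in I_l}\alpha_th_t=\frac\gamma6\sum_r\theta_rv_r.$$
So the expert $(\gamma/180)$-shatters at least $M/512\ge cd$ points, all labeled $+1$.

**All experts.** Put these constructions on disjoint sets, extend the functions by zero, and give experts with $d_\gamma(I_l)=0$ the families $\{0\}$. Let $\mathcal G$ consist of the single gate that sends each set to its expert. The ensembles then shatter at least $c\sum_{l\ge1}d_\gamma(I_l)$ points. This proves the first claim unless $d_\gamma(I_0)>K/2$.

**The gate.** In the remaining case, $\alpha_0>\gamma$. Put $u=\gamma/\alpha_0$. The choice $\eta_0=\varepsilon_0=u$ shows that $d_\gamma(I_0)\le E_0(u)$. Let $l_*$ be an expert of least weight, and let $P=\{l\ne l_*:a_l>\gamma\}$. Then $|P|u\le1$. Since $p\ge2$, the experts in $P$ have total weight at least $\alpha_0/2$.

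Take $\lfloor E_0(u)\rfloor$ points. For each subset $A$, include the gate with $g_l=u\mathbb 1_A$ for $l\in P$ and all remaining mass on $l_*$. This family has diameter at most $u$ and at most $e^{E_0(u)}$ members, so it has profile $E_0$. Let the predictors of the experts in $P$ be the constant $1$, and let all others be the constant $-\gamma/4$. Then $f\ge\gamma/4$ on $A$ and $f\le0$ elsewhere. This proves the first claim.

**The gap.** Keep $n=\lceil cK\rceil$ shattered points, where the assumptions on $K$ ensure $2\le n\le\min_km_k$. Let every source be uniform on them, with label $+1$. Put $Y_x=1/n-\overline{\mathcal D}_\lambda(x)$. Choose $f\le0$ where $Y_x>0$, and $f>\gamma/180$ elsewhere. Its gap is $G=\frac12\sum_x|Y_x|$.

Each $Y_x$ is a sum of independent centered variables, with variance $v=(n-1)/(n^2m_\lambda)$. Since $\sum_k\lambda_k^4/m_k^3\le1/(nm_\lambda^2)$,
$$\mathbb EY_x^4\le3v^2+\frac{n-1}{n^3m_\lambda^2}\le5v^2.$$
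Hölder's inequality gives $\mathbb E|Y_x|\ge\sqrt{v/5}$. Thus $\mathbb EG\ge\frac n2\sqrt{v/5}$, while $\mathbb EG^2\le n^2v/4$. By the Paley–Zygmund inequality, $G\ge\frac12\mathbb EG\ge c\sqrt{K/m_\lambda}$ with probability at least $1/20$. ∎

The last lemma is a second-moment argument for random codes, in the spirit of the covering lemmas of rate–distortion theory.

**Lemma 2.** *Let $n_1,\dots,n_R\ge16$, $M=\sum_rn_r$ and $\theta_r=\sqrt{n_r/M}$. There are an integer $n\ge M/512$ and sets $\mathcal V_r\subseteq\{-1,1\}^n$, with $|\mathcal V_r|\le e^{n_r}$, for which the following holds. For every $y\in\{-1,1\}^n$, some $v_r\in\mathcal V_r$ satisfy $y_i\sum_r\theta_rv_{r,i}>1/30$ for all $i$.*

*Proof.* If $M<64$, take $n=1$ and $\mathcal V_r=\{-1,1\}$. Otherwise let $L=\lfloor M/32\rfloor\ge M/64$. For each $r$, draw $M_r=\lfloor e^{n_r}\rfloor$ independent uniform words in $\{-1,1\}^L$. An index tuple $a$ selects one word $v_r$ for each $r$, and we write $S(a)=\sum_r\theta_rv_r$. Put $\psi(z)=(z-1/30)_+$ and, for $y\in\{-1,1\}^L$,
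$$Z_y=\sum_a\prod_{i=1}^L\psi(y_iS_i(a)).$$
The pattern $y$ is realized with margin above $1/30$ exactly when $Z_y>0$.

Each $S_i(a)$ is symmetric, with variance $1$ and fourth moment at most $3$. Hence
$$\mu=\mathbb E\psi(S_i(a))\ge\frac1{2\sqrt3}-\frac1{30}>\frac14.$$
For two tuples $a,a'$, condition on the sum of their shared terms. The two values of $\psi$ are then independent, and their common conditional mean is a $1$-Lipschitz function of that sum. Therefore
$$\mathbb E\big[\psi(y_iS_i(a))\,\psi(y_iS_i(a'))\big]\le\mu^2+\sum_{r:\,a_r=a'_r}\theta_r^2\le\mu^2\exp\Big(16\sum_{r:\,a_r=a'_r}\theta_r^2\Big).$$
Let $z_r=16L\theta_r^2$, so that $z_r\le n_r/2$ and $\sum_rz_r=16L$. The coordinates are independent, so averaging over $a,a'$ gives
$$\frac{\mathbb EZ_y^2}{(\mathbb EZ_y)^2}\le\prod_r\Big(1+\frac{e^{z_r}-1}{M_r}\Big)\le\exp\Big(\sum_r2z_re^{-n_r/2}\Big)\le\exp(32e^{-8}L)\le e^{L/50}.$$
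Thus $\mathbb P(Z_y>0)\ge e^{-L/50}$ for every $y$. Some choice of words therefore realizes at least $2^Le^{-L/50}>e^{L/2}$ patterns.

By Sauer's lemma, a set of patterns of VC dimension at most $L/8$ has at most $(8e)^{L/8}<e^{L/2}$ members. So the realized patterns shatter more than $L/8\ge M/512$ coordinates. Restricting all words to these coordinates proves the lemma. ∎

## D Proof of Proposition 1

Regularity gives $E(u)\le(\varepsilon/u)^sE(\varepsilon)$ for $u\le\varepsilon<1$. By a change of variables, it also gives $\int_0^{\varepsilon/2}\sqrt E\le2^{s/2-1}\int_0^\varepsilon\sqrt E$. Hence
$$\int_0^\varepsilon\sqrt E\le C_s\,\varepsilon\sqrt{E(\varepsilon)}\quad(\varepsilon<1),\qquad\int_0^\varepsilon\sqrt E\le C_s\int_{\varepsilon/2}^\varepsilon\sqrt E\quad(\varepsilon\le1). \tag{13}$$
To prove (6), take all $\eta_t=0$. The first part of (13) and the Cauchy–Schwarz inequality give $\sum_t\alpha_tU_t\le C_s\gamma\big(\sum_tE_t(\varepsilon_t)\big)^{1/2}$, which suffices.

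For the other claim, take parameters on $I$ that are feasible at scale $\gamma/2$, with cost $\kappa$. If $\eta_t\ge1/2$, replace both parameters by $1$. These indices have total weight at most $\gamma$. For every other index, set $\eta_t=0$ and keep $\varepsilon_t$. There are two cases, stated in terms of the original parameters:

- If $\varepsilon_t\ge2\eta_t$, the second part of (13) bounds the new integral by $C_sU_t$.
- If $\varepsilon_t<2\eta_t<1$, the first part of (13) bounds it by $2C_s\eta_t\sqrt\kappa$.

The weighted sum of the new integrals is thus at most $2C_s\gamma\sqrt\kappa$. After enlarging $C_s$, we get $d^\circ_\gamma(I)\le C_sd_{\gamma/2}(I)$. Finally, halving $\gamma$ can only increase $\alpha_0$, and $d_{\gamma/2}$ is nondecreasing in the weights. Summing over $l=0,\dots,p$ completes the proof. ∎
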